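# Largest variance of truncated linear statistics in convex β-ensembles with β > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_1>\dots>\lambda_N$ be drawn from a $\beta$-ensemble whose potential is smooth, with second derivative bounded between two positive constants. The variance of the truncated linear statistic $L_K=\sum_{n\le K}f(\lambda_n)$ increases with $K$ when $f$ is monotone, but Grabsch found that this fails for $f(\lambda)=\lambda^2$. We determine how badly it can fail. For $\beta>1$ and $K/N\to\kappa\in(0,1)$, the supremum over $f$ of $\mathrm{Var}(L_K)/\mathrm{Var}(L_N)$ is asymptotic to $(4/\pi^4)\ln^2N$. The upper bound follows from a result on arbitrary square-integrable observables: under the same assumptions, the maximal correlation between the $K$ largest eigenvalues and the others is $1-(\pi^4+o(1))/(8\ln^2N)$. Neither constant depends on the potential, on $\beta$ or on $\kappa$. For $0<\beta\le1$ we prove only the lower bounds.

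## 1. Introduction

Many observables in random matrix theory, from the conductance of a chaotic cavity to the energy of trapped fermions, are sums $\sum_nf(\lambda_n)$ over the spectrum. In the invariant ensembles, the ordered eigenvalues have the density

$$P(\lambda)\propto e^{-H(\lambda)},\qquad H=\frac{\beta N}{2}\sum_{n=1}^NV(\lambda_n)-\beta\sum_{i<j}\ln(\lambda_i-\lambda_j),\tag{1}$$

on $\Omega=\{\lambda_1>\dots>\lambda_N\}$. For a fixed smooth $f$, the variance of such a sum stays bounded as $N\to\infty$ [1, 2].

Keeping only the top of the spectrum gives the truncated linear statistic

$$L_K=\sum_{n=1}^Kf(\lambda_n).$$

Bao, Pan and Zhou [3] proved a central limit theorem for $L_K$, for fixed $f\in C^4$, in the Gaussian Unitary Ensemble and a class of Wigner matrices. Grabsch, Majumdar and Texier [4] obtained its large deviations for monotone $f$ by the Coulomb gas method.

Grabsch [5] then studied non-monotone functions through the example $f(\lambda)=V(\lambda)=\lambda^2$. For $\beta=2$, this is the potential energy of the $K$ rightmost fermions in a harmonic trap. He found that the variance is not monotone in $K/N$.

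This cannot happen for monotone $f$. The set $\Omega$ is stable under coordinatewise maxima and minima, and concavity of the logarithm gives $P(\lambda\vee\lambda')P(\lambda\wedge\lambda')\ge P(\lambda)P(\lambda')$. Increasing functions are therefore positively correlated [6]. All the covariances $\mathrm{Cov}(f(\lambda_i),f(\lambda_j))$ are then nonnegative, and $\mathrm{Var}(L_K)$ increases with $K$.

For general $f$, discarding eigenvalues can thus increase the fluctuations. We ask by how much, and study

$$A_{N,K}=\sup_f\frac{\mathrm{Var}(L_K)}{\mathrm{Var}(L_N)}.$$

The supremum runs over all Borel $f$ such that each $f(\lambda_n)$ is square integrable and $\mathrm{Var}(L_N)>0$. The function may be rough and may depend on $N$, so limit theorems for fixed $f$ do not answer the question.

A large ratio means that the contributions of $\lambda_{\rm R}=(\lambda_1,\dots,\lambda_K)$ and $\lambda_{\rm L}=(\lambda_{K+1},\dots,\lambda_N)$ nearly cancel. We therefore also consider the maximal correlation

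$$r_{N,K}=\sup_{F,G}\ \mathrm{Corr}\big(F(\lambda_{\rm R}),G(\lambda_{\rm L})\big)$$

over all nonconstant square-integrable $F$ and $G$. Since $\mathrm{Var}(F+G)\ge(1-r_{N,K}^2)\mathrm{Var}(F)$, we have

$$A_{N,K}\le\frac1{1-r_{N,K}^2}.\tag{2}$$

### 1.1. Main results

Throughout, $\beta$ and $V$ are fixed, $N\to\infty$, and

$$V\in C^\infty(\mathbb R),\qquad 0<\inf V''\le\sup V''<\infty,\qquad K/N\to\kappa\in(0,1).\tag{3}$$

This includes the Gaussian potential. We denote the limiting density of eigenvalues by $\rho_0$.

**Theorem 1.** *Assume (3) and $\beta>1$. Then*

$$A_{N,K}=\Big(\frac4{\pi^4}+o(1)\Big)\ln^2N.$$

*This asymptotic value is reached by bounded analytic functions $f_N$ with a single extremum, located at the point $c$ defined by $N\int_c^\infty\rho_0=K$.*

**Theorem 2.** *Assume (3) and $\beta>1$. Then*

$$r_{N,K}=1-\frac{\pi^4+o(1)}{8\ln^2N}.$$

For $0<\beta\le1$, which includes real symmetric matrices, we prove both formulae only with "$\ge$" in place of "$=$".

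One extremum is thus enough to raise the largest ratio from $1$ to order $\ln^2N$. The extremum sits at the typical position of $\lambda_K$, which is the situation in which the two transition lines of [5] cross. Up to normalisation, the optimal function is roughly

$$f_N(\lambda)\approx\sin\Big(\frac\pi2\,\frac{\ln(N|\lambda-c|)}{\ln N}\Big),\qquad N^{-1}\ll|\lambda-c|\ll1.$$

Theorem 2 shows that nonlinear observables do no better at leading order. Equivalently, the best prediction of any $F(\lambda_{\rm R})$ from $\lambda_{\rm L}$ leaves at least a fraction $(\pi^4+o(1))/(4\ln^2N)$ of its variance unexplained, and this is sharp.

We know of no earlier determination of the order of either quantity. For ordered independent samples from a continuous law, the Markov property and a theorem of Székely and Móri [7] give $1-r_{N,K}$ of order $1/N$. For Gaussian processes, the analogous quantity is the angle between past and future studied by Helson and Szegő [8], and a similar logarithmic scale appears in the reduced density matrices of free chains [9]. Theorem 2 also gives the spectral gap of the dynamics that resamples $\lambda_{\rm R}$ or $\lambda_{\rm L}$. The general bound for such dynamics under log-concavity [10] involves the condition number of $H$, which is infinite here.

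The proof uses the Helffer–Sjöstrand method [11], applied to log-gases by Erdős and Yau [12]. The main difficulty is that an arbitrary observable may be concentrated on rare configurations, so estimates that hold with high probability are not enough. We prove level repulsion and the local law as inequalities between quadratic forms. For the latter we adapt the use of loop equations by Bourgade, Mody and Pain [13].

### 1.2. Outline of the paper

Section 2 reduces the upper bound on $r_{N,K}$ to a Hardy inequality for displacements of the gas. Section 3 controls atypical configurations. Section 4 treats the regular ones and obtains the constant. Section 5 constructs the optimal function and completes both proofs.

## 2. Displacement fields of the Coulomb gas

We write $T=\ln N$ and denote averages under (1) by $\langle\cdot\rangle$. Constants $C$ do not depend on $N$, but may depend on $\beta,V,\kappa$ and on small parameters already fixed. Estimates are for large $N$.

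### 2.1. Known results

Under (3), the density $\rho_0$ is supported on an interval, is smooth and positive inside it, and vanishes like a square root at the edges. On its support it solves $2\,\mathrm{pv}\!\int\rho_0(y)(x-y)^{-1}dy=V'(x)$. Set

$$\Delta=\sup_x\Big|\#\{n:\lambda_n>x\}-N\int_x^\infty\rho_0\Big|\in[\tfrac12,N].$$

We use three results, valid for all $\beta>0$.

* *Large deviations* [14, Theorem 2.6.1]. For each $\varepsilon>0$ there is $b>0$ such that $\mathrm{Prob}(\Delta>\varepsilon N)\le e^{-bN^2}$.
* *Logarithmic Sobolev inequality* [15]. Since $\Omega$ is convex and $H''\ge N/C$, we have $\mathrm{Ent}(u^2)\le CN^{-1}\langle|\nabla u|^2\rangle$.
* *Rigidity* [16, Theorem 2.4]. Let $\gamma_n$ be the quantile of $\rho_0$ corresponding to $\lambda_n$. For each $\varepsilon>0$ there is $b>0$ such that, for every $n$,
$$\mathrm{Prob}\big(|\lambda_n-\gamma_n|>N^{-2/3+\varepsilon}\min(n,N+1-n)^{-1/3}\big)\le e^{-N^b}.$$
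Consequently $\langle\Delta^4\rangle\le N^\varepsilon$ for every $\varepsilon>0$.

Apply the entropy inequality $\langle u^2X\rangle\le\mathrm{Ent}(u^2)+\langle u^2\rangle\ln\langle e^X\rangle$ to $X=bN^2\mathbf 1_{\Delta>\varepsilon N}$. The first two results give

$$N^2\langle u^2\mathbf 1_{\Delta>\varepsilon N}\rangle\le C\langle|\nabla u|^2+u^2\rangle.\tag{4}$$

### 2.2. Integration by parts

For a field $v:\Omega\to\mathbb R^N$ and a set of indices $I$, define

$$D_Iv=\sum_{i\in I}(v_i\partial_iH-\partial_iv_i),\qquad\text{so that}\qquad\langle F\,D_Iv\rangle=\sum_{i\in I}\langle v_i\partial_iF\rangle.\tag{5}$$

The identity holds for locally Lipschitz $F$ and $v$ if one of them has compact support in $\Omega$. It also holds if both are bounded with bounded derivatives, because $P$ vanishes on $\partial\Omega$. We write $D_{\rm R}$ and $D_{\rm L}$ for the indices $i\le K$ and $i>K$, and $D=D_{\rm R}+D_{\rm L}$.

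For $v\in C_c^\infty(\Omega;\mathbb R^N)$, two applications of (5) give Bochner's identity

$$\langle(D_Iv)^2\rangle=\sum_{i,j\in I}\langle\partial_iv_j\,\partial_jv_i+v_iv_j\,\partial_i\partial_jH\rangle.\tag{6}$$

In particular $\langle(Dv)^2\rangle\le\mathcal E(v)$, where

$$\mathcal E(v)=\Big\langle\sum_i|\nabla v_i|^2+\beta Q(v)\Big\rangle,\qquad Q(v)=\frac N2\sum_iV''(\lambda_i)v_i^2+\sum_{i<j}\frac{(v_i-v_j)^2}{(\lambda_i-\lambda_j)^2}.$$

We will need one explicit complex field. Let $z=x+i\eta$, with $\eta>0$ and $x$ in the support of $\rho_0$. Set

$$\xi_k=\frac1{z-\lambda_k},\qquad m=\frac1N\sum_k\xi_k,\qquad m_0=\int\frac{\rho_0(y)\,dy}{z-y}.$$

We have $(\xi_k-\xi_l)/(\lambda_k-\lambda_l)=\xi_k\xi_l$, and the equation for $\rho_0$ gives $m_0^2=\int V'(y)\rho_0(y)(z-y)^{-1}dy$. These yield the loop identity

$$D\xi=-\frac{\beta N^2}2(\Pi+e)+\Big(\frac\beta2-1\Big)\sum_k\xi_k^2,\qquad\Pi=(m-m_0)\big(m+m_0-V'(x)\big).\tag{7}$$

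Here $e$ is the integral of $y\mapsto(V'(x)-V'(y))/(z-y)$ against the difference between the empirical density and $\rho_0$. Uniformly in $z$, this function is bounded on $\mathbb R$ and has bounded variation on the support of $\rho_0$. At most $2\Delta$ eigenvalues lie outside that support. Hence $|e|\le C\Delta/N$.

### 2.3. Reduction to a Hardy inequality

The following form of the Helffer–Sjöstrand representation is proved in Appendix B.

**Lemma 3.** *Let $\beta>1$, and let $\Phi$ be smooth, bounded and centred. There are fields $v^n\in C_c^\infty(\Omega;\mathbb R^N)$ with $Dv^n\to\Phi$ in $L^2(P)$ and $\limsup_n\mathcal E(v^n)\le\langle\Phi^2\rangle$.*

Label the eigenvalues by their signed rank from the cut, $x_i=K+\frac12-i$. The coupling of $\lambda_i$ to the other side is

$$h_i=\sum_{j:\ x_ix_j<0}\frac1{(\lambda_i-\lambda_j)^2}.$$

**Lemma 4.** *Let $\beta>1$. Suppose that*

$$\beta\Big\langle\sum_ih_iv_i^2\Big\rangle\le B\,\mathcal E(v)\qquad\text{for all }v\in C_c^\infty(\Omega;\mathbb R^N).\tag{8}$$

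*Then $1-r_{N,K}\ge1/(1+B)$.*

*Proof.* The two diagonal blocks of $H''$ together define a quadratic form bounded by $\beta Q(v)+\beta\sum_ih_iv_i^2$. By (6) and (8),

$$\langle(D_{\rm R}v)^2\rangle+\langle(D_{\rm L}v)^2\rangle\le(1+B)\mathcal E(v).$$

By density, it suffices to consider smooth bounded $F(\lambda_{\rm R})$ and $G(\lambda_{\rm L})$ that are centred, have unit variance, and have correlation $r>0$. Equation (5) gives $\langle FD_{\rm L}v\rangle=\langle GD_{\rm R}v\rangle=0$. Therefore

$$\langle(F+G)Dv\rangle=\langle(F-rG)D_{\rm R}v\rangle+\langle(G-rF)D_{\rm L}v\rangle\le\sqrt{2(1-r^2)(1+B)\mathcal E(v)}.$$

Lemma 3 with $\Phi=F+G$ now gives $2(1+r)\le2(1-r^2)(1+B)$. ∎

## 3. Atypical configurations

Inequality (8) must hold even for fields supported on unlikely configurations. We show that the gradient term of $\mathcal E$ controls these. In this section, $u$ is any Lipschitz function with compact support in $\Omega$.

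### 3.1. Nearby eigenvalues

The first estimate is a version, for a single eigenvalue, of the many-particle Hardy inequalities of [17].

**Lemma 5.** *Let $\beta>1$ and $S_i=\sum_{k\ne i}(\lambda_i-\lambda_k)^{-2}$. For every $i$,*

$$\langle S_iu^2\rangle\le C\langle N^2u^2+|\nabla u|^2\rangle.$$

*Proof.* Set $\zeta_k=(\lambda_i-\lambda_k)^{-1}$ for $k\ne i$, and

$$W=\sum_{k\ne i}\zeta_k,\qquad U=\frac N2V'(\lambda_i)-W=\frac{\partial_iH}\beta,\qquad\zeta_i=\frac\beta2U.$$

The terms $k\ne i$ of $D\zeta$ sum to

$$\frac{\beta N}2V'(\lambda_i)W+O(N^2)-\frac\beta2(W^2-S_i)+\beta S_i-S_i.$$

The first two terms come from the potential, using $\sup V''<\infty$. The others come, in order, from the pairs not containing $i$, the pairs containing $i$, and the divergence.

The term $k=i$ equals $\frac{\beta^2}2U^2-\frac\beta2S_i+O(N)$. Since $NV'(\lambda_i)W-W^2\ge-U^2$, we obtain

$$D\zeta\ge(\beta-1)\Big(S_i+\frac\beta2U^2\Big)-CN^2\ge\frac{|\zeta|^2}C-CN^2.$$

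Now use $\langle u^2D\zeta\rangle=2\langle u\,\zeta\cdot\nabla u\rangle$, the Cauchy–Schwarz inequality, and $S_i\le|\zeta|^2$. ∎

### 3.2. Irregular densities

Define $c_0$ by $\int_{c_0}^\infty\rho_0=\kappa$, and fix $\delta_0>0$ such that $\rho_0>0$ on $[c_0-2\delta_0,c_0+2\delta_0]$. Let

$$\nu=T^{3/5},\qquad\mathcal Z=\{x+i\eta:\ |x-c_0|\le\delta_0,\ \nu/N\le\eta\le1\}.$$

The grid $\mathcal Z_N=\mathcal Z\cap N^{-3}(\mathbb Z+i\mathbb Z)$ has $O(N^6)$ points. We measure the irregularity of a configuration by

$$\Lambda=\max\Big(\frac\Delta N,\ \max_{z\in\mathcal Z_N}|m(z)-m_0(z)|\Big).$$

On $\mathcal Z$ we have $|m_0|\le C$ and $\mathrm{Im}\,m_0\le-1/C$. We also have

$$|\xi|^2=\frac{N|\mathrm{Im}\,m|}\eta\le\frac{N^2|m|}\nu,\qquad|\nabla m|\le\frac{|\xi|}\nu.\tag{9}$$

The function $\Delta/N$ is $C$-Lipschitz on $\Omega$. Hence $|\nabla\Lambda|\le CN$ almost everywhere on $\{\Lambda\le1\}$.

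**Lemma 6.** *For each $\varepsilon\in(0,1)$,*

$$N^2\langle u^2\mathbf 1_{\Lambda>\varepsilon}\rangle\le C\langle|\nabla u|^2+u^2\rangle.$$

*Proof.* Fix $z\in\mathcal Z_N$. Where $|m-m_0|\ge\varepsilon/2$, both factors of $\Pi$ have modulus at least $(1+|m|)/C$. For the second factor, this uses $\mathrm{Im}\,m<0$. On this set, define $\zeta^z=-\xi/\Pi$. Equations (7) and (9) give $|\zeta^z|\le CN\nu^{-1/2}$ and

$$D\zeta^z=-\frac{D\xi}\Pi-\frac{(2m-V'(x))\,\xi\cdot\nabla m}{\Pi^2}=\frac{\beta N^2}2\Big[1+O\Big(\frac\Delta N+\frac1\nu\Big)\Big].$$

We combine these fields into one. The function

$$\psi(t)=\min\big\{1,\ N^{-9}\big(e^{20T(t-\varepsilon/2)_+/\varepsilon}-1\big)\big\}$$

vanishes for $t\le\varepsilon/2$, equals $1$ for $t\ge\varepsilon$, and satisfies $0\le\psi'\le CT(\psi+N^{-9})$. Put

$$\psi_z=\psi(|m(z)-m_0(z)|),\qquad p_z=\frac{\psi_z}{1+\sum_{z'}\psi_{z'}},\qquad p=\sum_zp_z\le1,\qquad\zeta=\sum_zp_z\zeta^z,$$

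with sums over $\mathcal Z_N$.

Where $\nabla\psi_z\ne0$, the value $m(z)$ is bounded, so $|\nabla m(z)|\le CN\nu^{-3/2}$. It follows that

$$\sum_z|\nabla p_z|\le\frac{2\sum_z|\nabla\psi_z|}{1+\sum_z\psi_z}\le CTN\nu^{-3/2}(p+N^{-3}).$$

Thus $\sum_z|\zeta^z\cdot\nabla p_z|\le CN^2T^{-1/5}(p+N^{-3})$. Since $D\zeta=\sum_z(p_zD\zeta^z-\zeta^z\cdot\nabla p_z)$, a sufficiently small fixed $\varepsilon'\le\varepsilon$ gives

$$\mathrm{Re}\,D\zeta\ge\frac{\beta N^2}4p-1-CN^2\mathbf 1_{\Delta>\varepsilon'N},\qquad|\zeta|\le CNp.$$

Multiply by $u^2$ and apply (5), the Cauchy–Schwarz inequality and (4). The result is $N^2\langle u^2p\rangle\le C\langle|\nabla u|^2+u^2\rangle$. Finally, $\mathbf 1_{\Lambda>\varepsilon}\le2p+\mathbf 1_{\Delta>\varepsilon'N}$. ∎

## 4. Regular configurations and the universal constant

### 4.1. Spacings near the cut

Let $\sigma=N\rho_0(c_0)$.

**Lemma 7.** *For each $\alpha>0$ there are $\varepsilon,\delta\in(0,1)$ such that, on $\{\Lambda\le\varepsilon\}$,*

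$$|\sigma(\lambda_i-\lambda_j)-(j-i)|\le\alpha(j-i)\qquad\text{if }|x_i|,|x_j|<\delta N\text{ and }j-i\ge T^{2/3}.$$

*Proof.* The constants in this proof do not depend on $\varepsilon$ or $\delta$. Since $\Delta\le\varepsilon N$, the interval $I=[\lambda_j,\lambda_i]$ lies within $\delta'=C(\varepsilon+\delta)$ of $c_0$. Since $|\partial_z(m-m_0)|\le2N^2$, we have $|m-m_0|\le2\varepsilon$ on all of $\mathcal Z$.

Taking imaginary parts shows that an interval of length $\eta\in[\nu/N,1]$, centred within $\delta_0$ of $c_0$, contains at most $CN\eta$ eigenvalues. In particular $N|I|\ge T^{2/3}/C$.

Fix a large $M$ and take $\eta=|I|/M\ge\nu/N$. Let $\Theta$ be the convolution of $\mathbf 1_I$ with the Poisson kernel of width $\eta$. Then

$$\sum_k\Theta(\lambda_k)=-\frac N\pi\int_I\mathrm{Im}\,m(x+i\eta)\,dx=\sigma|I|\big(1+O(\varepsilon+\delta'|\ln\delta'|)\big).$$

At distance $d$ from $\partial I$, we have $|\Theta-\mathbf 1_I|\le C\min(1,\eta/d,\eta|I|/d^2)$. By the counting bound, replacing $\Theta$ by $\mathbf 1_I$ changes the sum by at most $CN|I|(\ln M)/M$. Choose $M$ large and $\varepsilon,\delta$ small. ∎

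### 4.2. A sharp inequality for one configuration

Fix a small $\alpha$, and take $\varepsilon,\delta$ from Lemma 7. Let $\ell_0=\lceil T^{3/4}\rceil$ and $\ell_1=\lfloor\delta N\rfloor$. Below, $O(\alpha)$ has an absolute constant.

**Lemma 8.** *On $\{\Lambda\le\varepsilon\}$, every $v\in\mathbb R^N$ satisfies*

$$\sum_{|x_i|>\ell_0}h_iv_i^2\le(1+O(\alpha))\frac{8T^2}{\pi^4}\,Q(v),\tag{10}$$

$$N^2\sum_{|x_i|<\ell_0}v_i^2\le CT^{7/4}Q(v).\tag{11}$$

*Proof of (10).* Set $v(x)=v_i$ for $|x-x_i|<\frac12$. For $t$ between $t_0=\ln\ell_0$ and $t_1=\ln\ell_1\le T$, let

$$w(t)=\sqrt{v(e^t)^2+v(-e^t)^2}.$$

Take $i$ and $j$ on opposite sides of the cut, with $|x_i|>\ell_0$. If $|x_i|,|x_j|<\ell_1$, Lemma 7 gives $\sigma|\lambda_i-\lambda_j|\ge(1-\alpha)|i-j|$. Otherwise it gives $|\lambda_i-\lambda_j|\ge1/C$. Summing over $j$ yields

$$h_i\le\frac{\sigma^2}{(1-\alpha)^2|x_i|}\mathbf 1_{|x_i|<\ell_1}+CN.$$

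Hence

$$\sum_{|x_i|>\ell_0}h_iv_i^2\le\frac{\sigma^2}{(1-\alpha)^2}\int_{t_0}^{t_1}w^2dt+CQ(v).\tag{12}$$

To bound $Q$ from below, keep only the pairs $(x,y)$ with $\ell_0<|x|,|y|<\ell_1$ and $\alpha\le\big|\ln|x/y|\big|\le1/\alpha$. They satisfy $|x-y|\ge\alpha\ell_0\gg T^{2/3}$. The corresponding eigenvalues are therefore at distance at most $(1+2\alpha)|x-y|/\sigma$.

Put $|x|=e^t$ and $|y|=e^{t'}$. The measure $dx\,dy/(x-y)^2$ becomes $J_\pm(t-t')\,dt\,dt'$, according to the sign of $xy$, where

$$J_+(s)=\frac1{4\sinh^2(s/2)},\qquad J_-(s)=\frac1{4\cosh^2(s/2)}.$$

Let $J=(J_++J_-)\mathbf 1_{\alpha\le|s|\le1/\alpha}$. For each sign of $xy$, the two terms $(v(x)-v(y))^2$ sum to at least $(w(t)-w(t'))^2$, by the triangle inequality in $\mathbb R^2$. Using also $\inf V''>0$, we get

$$Q(v)\ge\frac{\sigma^2}{(1+2\alpha)^2}\Big[\frac12\iint J(t-t')\big(w(t)-w(t')\big)^2dt\,dt'+\gamma\int e^{t-t_1}w^2dt\Big].\tag{13}$$

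The integrals run over $[t_0,t_1]$, and $\gamma>0$ does not depend on $N$.

We bound the bracket by the ground state method (see [18]). Take $\phi(t)=\cos\omega t$ with $\omega=(1-\alpha)\pi/(2T)$. By (A.1),

$$\int_{\mathbb R}J(t-t')\big(\phi(t)-\phi(t')\big)dt'=\mu\,\phi(t),\qquad\mu=\int J(s)(1-\cos\omega s)\,ds=(1+O(\alpha))\frac{\pi^4}{8T^2}.$$

Let $t\in[t_0,t_1]$. Only $t'\ge t_0-1/\alpha\ge0$ contributes. Removing $t'<t_0$ increases the integral, since $\phi(t')\ge\phi(t)$ there. Removing $t'>t_1$ costs at most $C/T$, and only when $t>t_1-1/\alpha$. In that range, $\gamma e^{t-t_1}\phi(t)\ge\gamma e^{-1/\alpha}\sin(\pi\alpha/2)$, which exceeds the loss. Thus

$$\int_{t_0}^{t_1}J(t-t')\big(\phi(t)-\phi(t')\big)dt'+\gamma e^{t-t_1}\phi(t)\ge\mu\,\phi(t).$$

Multiply by $w^2/\phi$, integrate, and use the elementary inequality

$$\big(\phi(t)-\phi(t')\big)\Big(\frac{w(t)^2}{\phi(t)}-\frac{w(t')^2}{\phi(t')}\Big)\le\big(w(t)-w(t')\big)^2.$$

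This shows that the bracket in (13) is at least $\mu\int w^2$. Comparison with (12) proves (10). The local density $\sigma$ cancels, which is why the constant is universal.

*Proof of (11).* Let $I_0=\{i:|x_i|<\ell_0\}$ and $I_n=\{i:2^{n-1}\ell_0<|x_i|<2^n\ell_0\}$. Let $n_*\le2T$ be the largest integer with $2^{n_*}\ell_0\le\ell_1$, and let $y_n$ be the root mean square of $v_i$ over $I_n$.

For $n<n_*$, Lemma 7 shows that the eigenvalues indexed by $I_n\cup I_{n+1}$ span a length at most $C2^n\ell_0/N$. So

$$(y_n-y_{n+1})^2\le\sum_{i\in I_n,\,j\in I_{n+1}}\frac{(v_i-v_j)^2}{|I_n||I_{n+1}|}\le\frac C{N^2}\sum_{i\in I_n,\,j\in I_{n+1}}\frac{(v_i-v_j)^2}{(\lambda_i-\lambda_j)^2}.$$

Also $y_{n_*}^2\le C|v|^2/N\le CQ(v)/N^2$. Telescoping and the Cauchy–Schwarz inequality give $y_0^2\le CTQ(v)/N^2$. Multiply by $|I_0|=2\ell_0$. ∎

### 4.3. Upper bound on the correlation

Let $\beta>1$ and $v\in C_c^\infty(\Omega;\mathbb R^N)$. The cutoff $\chi=\min(1,(2\Lambda/\varepsilon-1)_+)$ equals $1$ on $\{\Lambda>\varepsilon\}$. It satisfies $N^2\chi^2+|\nabla\chi|^2\le CN^2\mathbf 1_{\Lambda>\varepsilon/2}$ almost everywhere. Since $h_i\le S_i$,

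$$\sum_ih_iv_i^2\le\mathbf 1_{\Lambda\le\varepsilon}\sum_{|x_i|>\ell_0}h_iv_i^2+\sum_iS_i(\chi v_i)^2+\sum_{|x_i|<\ell_0}S_iv_i^2.$$

We average the three terms.

* By (10), the first gives at most $(1+O(\alpha))\,8\pi^{-4}T^2\,\mathcal E(v)/\beta$.
* For the second, apply Lemma 5 to $\chi v_i$ and then Lemma 6 to $v_i$. This gives at most $C\sum_i\langle|\nabla v_i|^2+v_i^2\rangle\le C\mathcal E(v)$.
* For the third, Lemma 5 gives at most $C\mathcal E(v)+CN^2\sum_{|x_i|<\ell_0}\langle v_i^2\rangle$. Use Lemma 6 on $\{\Lambda>\varepsilon\}$ and (11) on its complement. The total is at most $CT^{7/4}\mathcal E(v)$.

As $\alpha$ is arbitrary, (8) holds with $B=(8/\pi^4+o(1))T^2$. Lemma 4 yields

$$1-r_{N,K}\ge\frac{\pi^4-o(1)}{8T^2}.\tag{14}$$

## 5. An optimal non-monotone function

In this section $\beta>0$ is arbitrary until the last step. Let $c$ be as in Theorem 1, and write $y=\lambda-c$. Fix a small $\varepsilon>0$. For $\eta=e^t\in[N^{-1+\varepsilon},N^{-\varepsilon}]$, define

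$$a_t(\lambda)=\frac{\eta^2}{\eta^2+y^2},\qquad b_t(\lambda)=\frac{\eta y}{\eta^2+y^2}.$$

For a function $g$, set

$$[g]=\sum_{n\le N}g(\lambda_n)-N\int g\rho_0,\qquad[g]_K=\sum_{n\le K}g(\lambda_n)-N\int_c^\infty g\rho_0.$$

Both are bounded in modulus by $\Delta\|g'\|_{L^1}$. For $[g]_K$, this holds because capping the two counting functions at $K$ does not increase their difference.

### 5.1. Covariances between scales

Apply (7) at $z=c+i\eta$. We have $\eta\xi_k=-(b_t+ia_t)(\lambda_k)$ and

$$Y:=N\eta(m-m_0)=-[b_t]-i[a_t]=O(\Delta).$$

Smoothness of $\rho_0$ near $c$ gives $2m_0-V'(c)=-2\pi i\rho_0(c)+O(\eta T)$ and $|m_0'|\le CT$. The latter implies $|\sum_k\xi_k^2|\le CNT+C\Delta/\eta^2$. Therefore

$$\frac\eta{\beta N}D\xi=i\pi\rho_0(c)Y+O\Big(\eta T\Delta+\frac{\Delta^2}{N\eta}\Big).$$

Write $Dg$ for $D$ applied to the field $(g(\lambda_k))_k$. Since $\langle\Delta^4\rangle\le N^\varepsilon$, we obtain, with errors measured in $L^2(P)$,

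$$[a_t]=-\frac{Db_t}{\beta\pi N\rho_0(c)}+O(N^{-\varepsilon/2}),\qquad[b_t]=\frac{Da_t}{\beta\pi N\rho_0(c)}+O(N^{-\varepsilon/2}).\tag{15}$$

Let $g\in\{a_t,b_t\}$ and $\varphi\in\{a_{t'},b_{t'}\}$, with $\eta'=e^{t'}$. Then $\|(g\varphi')'\|_{L^1}\le C/\eta'$ and $|g\varphi'|\le\eta'/(\eta'^2+y^2)$. The first bound lets us replace a sum over eigenvalues by an integral. The second lets us replace $\rho_0$ by $\rho_0(c)$. By (5),

$$\mathrm{Cov}(Dg,[\varphi]_K)=\Big\langle\sum_{n\le K}(g\varphi')(\lambda_n)\Big\rangle=N\rho_0(c)\Big(\int_c^\infty g\varphi'+O(N^{-\varepsilon/2})\Big).$$

The same holds for $[\varphi]$, with the integral over $\mathbb R$. The $L^2$ norms of $[\varphi]$ and $[\varphi]_K$ are $O(N^{\varepsilon/4})$. Combining these facts with (15) and (A.2) gives, uniformly in $t,t'$ and up to errors $O(N^{-\varepsilon/4})$,

$$\mathrm{Cov}([a_t],[a_{t'}])\simeq\mathrm{Cov}([b_t],[b_{t'}])\simeq\frac{J_-(t-t')}\beta,\qquad\mathrm{Cov}([b_t],[1-a_{t'}]_K)\simeq\frac{q(t-t')}{\beta\pi}.\tag{16}$$

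Here $q(t-t')=-\int_c^\infty a_ta_{t'}'$, that is,

$$q(s)=\int_0^\infty\frac{dx}{(1+e^{-2s}x)(1+x)^2}.$$

The kernel $J_-$ has integral $1$, whereas $q$ increases from $0$ to $1$. Distant scales are thus almost uncorrelated in a full linear statistic, and the truncation couples them.

### 5.2. Proof of the theorems

Let $t_*=-(1-\varepsilon)T$ and $\tau=(1-2\varepsilon)T$. Define

$$f=\int_0^1\cos\Big(\frac{\pi\theta}2\Big)(1-a_{t_*+\tau\theta})\,d\theta,\qquad g=\int_0^1\sin\Big(\frac{\pi\theta}2\Big)b_{t_*+\tau\theta}\,d\theta.$$

The function $f$ is bounded, analytic, and strictly increasing in $|\lambda-c|$. Let $L_K$ and $L_N$ be its statistics.

As $N\to\infty$, the kernel $\tau J_-(\tau\,\cdot)$ is an approximate identity, and $q(\tau\,\cdot)$ tends boundedly to the step function. Hence (16) gives

$$\mathrm{Var}(L_N)\sim\mathrm{Var}([g])\sim\frac1{2\beta\tau},$$

$$\mathrm{Cov}([g],L_K)\to\frac1{\beta\pi}\int_0^1\sin\Big(\frac{\pi\theta}2\Big)\int_0^\theta\cos\Big(\frac{\pi\theta'}2\Big)d\theta'\,d\theta=\frac1{\beta\pi^2}.$$

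By the Cauchy–Schwarz inequality,

$$\frac{\mathrm{Var}(L_K)}{\mathrm{Var}(L_N)}\ge\frac{\mathrm{Cov}([g],L_K)^2}{\mathrm{Var}([g])\,\mathrm{Var}(L_N)}=(1+o(1))\frac{4\tau^2}{\pi^4}.$$

Letting $\varepsilon$ tend to $0$ slowly enough with $N$ defines the functions $f_N$. Together with (2), this proves both lower bounds for all $\beta>0$.

For $\beta>1$, we add (14) and obtain

$$\Big(\frac4{\pi^4}-o(1)\Big)T^2\le A_{N,K}\le\frac1{1-r_{N,K}^2}\le\Big(\frac4{\pi^4}+o(1)\Big)T^2.$$

This proves Theorems 1 and 2. ∎

## 6. Conclusion

For the potentials (3) and $\beta>1$, truncation in the bulk can multiply the variance of a linear statistic by $(4/\pi^4+o(1))\ln^2N$, and by no more. The factor is fixed by the maximal correlation between the two parts of the spectrum. Both quantities are governed by the lowest mode of a one-dimensional problem in the logarithm of the distance to the cut.

The upper bounds remain open for $\beta\le1$. There $\langle(\lambda_K-\lambda_{K+1})^{-2}\rangle$ is infinite, so the reduction of Section 2.3 would have to be modified at the central gap. We expect the same constants. We also expect, but have not proved, that $\ln N$ is replaced by $\ln K$ in the edge regime $1\ll K\ll N$.

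## Appendix A. Two integrals

We have $J_+(s)+J_-(s)=\cosh s/\sinh^2s$. An integration by parts gives

$$\int_{\mathbb R}s^2(J_++J_-)\,ds=4\int_0^\infty\frac{s\,ds}{\sinh s}=\pi^2.\tag{A.1}$$

Differentiating $\int_{\mathbb R}y^2(y^2+\eta^2)^{-1}(y^2+\eta'^2)^{-1}dy=\pi/(\eta+\eta')$ in $\eta'$ gives

$$-\int_{\mathbb R}b_t\,a_{t'}'=\int_{\mathbb R}a_t\,b_{t'}'=\frac{\pi\eta\eta'}{(\eta+\eta')^2}=\pi J_-(t-t').\tag{A.2}$$

The second integral follows from the first by integration by parts and symmetry.

## Appendix B. Proof of Lemma 3

Here $N$ is fixed. For large $n$, the sets $\Omega_n=\{H<n\}$ are smooth, convex and relatively compact in $\Omega$, and they exhaust it. Let $\bar\Phi_n$ be the conditional mean of $\Phi$ on $\Omega_n$, so that $\bar\Phi_n\to0$. Solve $D\nabla\phi_n=\Phi-\bar\Phi_n$ in $\Omega_n$ with Neumann boundary conditions.

The weighted Reilly formula [19] states that (6) holds on $\Omega_n$ for $v=\nabla\phi_n$ and the full set of indices, with one additional term on the right. That term is the boundary integral of the second fundamental form evaluated on $\nabla\phi_n$, and it is nonnegative by convexity. Hence

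$$\int_{\Omega_n}\big(|\nabla^2\phi_n|^2+\beta Q(\nabla\phi_n)\big)P\le\int_{\Omega_n}(\Phi-\bar\Phi_n)^2P\le\langle\Phi^2\rangle.$$

A subsequence of $\nabla\phi_n$ converges weakly in $H^1_{\rm loc}(\Omega)$. Its limit $v$ satisfies $Dv=\Phi$ and $\mathcal E(v)\le\langle\Phi^2\rangle$.

We approximate $v$ in the norm $\mathcal E^{1/2}$ in three steps.

1. Truncate each component at $\pm M$. The truncation is monotone and $1$-Lipschitz, so the error tends to $0$ as $M\to\infty$ by dominated convergence.
2. Multiply by a cutoff $\chi_d$ that vanishes within distance $d$ of $\partial\Omega$ and outside the ball of radius $2/d$, and tends to $1$ as $d\to0$. It can be chosen with $\langle|\nabla\chi_d|^2\rangle=O(d^{\beta-1}+d^2)$, which tends to $0$ because $\beta>1$.
3. Mollify.

This produces $v^n\in C_c^\infty(\Omega;\mathbb R^N)$ with $\mathcal E(v^n-v)\to0$. By (6), the sequence $Dv^n$ is Cauchy in $L^2(P)$, and its limit is $Dv=\Phi$. ∎
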